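# Exact Error Bounds for Mixtures of Experts with Outputs of Limited Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the accuracy of a softmax-gated mixture of $n$ linear experts depends on the largest value $B$ that a single expert may output. On the Sobolev class $W_\infty^r$, a constant $B$ suffices for the known rate $n^{-r/d}$. On structured classes, $B$ is decisive. For additive functions of $d$ variables with $r$ bounded derivatives, the error is of exact order $(n\ell^{d-1})^{-r/d}$, where $\ell=\min\{n,\log(nB)\}$. For the Barron class of order $r$, the dimension-free error is of exact order $(\log B)^{-r}(\log n)^{-1/2}$ when $n\le B\le\exp(n^\beta)$ with $\beta<1/(2r)$, and of exact order $n^{-1/2}$ when $\log B\ge n^{1/(2r)}$. The lower bounds allow arbitrary gating parameters. On these classes, the model escapes the curse of dimensionality only through cancellation between exponentially large experts.

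**Keywords**

Mixture of Experts, Approximation Error, Additive Models, Barron Class.

## I. Introduction

The Mixture of Experts Model (MEM) of Jacobs *et al.* [9] predicts with a weighted average of simple regressors. A gating network makes the weights depend on the input. The usual interpretation is that each expert gives a sensible prediction in the region assigned to it.

Zeevi, Meir and Maiorov [25] proved that $n$ experts approximate Sobolev functions at the rate $n^{-r/d}$, which Mhaskar [16] had obtained for neural networks. In this sense the MEM is as powerful as a network. Their theorem, however, lets the experts take values as large as $e^{3dn(1+o(1))}$ in order to approximate a target of size one. They expected that other techniques would reduce this bound substantially. They also contrasted their rate with Barron's dimension-free rate $n^{-1/2}$ [1], which networks attain with bounded output weights.

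These observations lead to the question studied here. *What can a mixture do with exponentially large experts that it cannot do with moderate ones?*

For the Sobolev rate, large experts turn out to be unnecessary. But they are indispensable for exploiting the structure on which networks do best. Let $B$ bound the outputs of the experts. For additive targets $\sum_i\phi_i(x_i)$ we show that the error is of exact order

$$\left(n\,\min\{n,\log(nB)\}^{d-1}\right)^{-r/d}.$$

With polynomially bounded experts, additivity gains only a logarithmic factor. The one-dimensional rate $n^{-r}$ is attained precisely when $\log B$ is at least of order $n$, which is the order of the bound in [25]. On Barron's class, polynomially bounded experts give the dimension-free rate $(\log n)^{-3/2}$, while experts of size $e^{\sqrt n}$ give $n^{-1/2}$. Both rates are exact.

Later approximation results for the MEM include rates for generalized linear and polynomial experts [10], [15] and a denseness theorem [18]. He *et al.* [7] give an $n^{-1/d}$ upper bound for Lipschitz targets with bounded constant experts and sparse gates. Wang and E [23] exploit low-dimensional structure with layered mixtures whose experts are neural networks. None of these works determines how the error depends on $B$.

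The closest lower bounds concern decision trees [2]. In particular, Tan, Agarwal and Yu [22] showed that trees which average within leaves cannot exploit additivity. A soft mixture can exploit it, so our lower bounds must measure how much cancellation the gate permits. Yehudai and Shamir [24] proved an alternative between many units and large weights for random features, whereas here all parameters may depend on the target. Arguments based on pseudo-dimension or entropy [12], [19] cannot give our bounds, since an $n$-dimensional linear space already approximates the additive class at the rate $n^{-r}$.

Section II defines the model and the target classes. Section III states the results, Section IV gives a consequence for estimation, and Section V discusses what remains open. The proofs are in the Appendix.

## II. Definitions, Notation and Problem Statement

Let $I^d=[-1,1]^d$, let $\lambda$ be the uniform probability measure on $I^d$, and let $\|\cdot\|_p$ be the norm of $L_p(I^d,\lambda)$. A mixture of $n$ linear experts is a function

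$$f_n(\mathbf x)=\sum_{j=1}^n g_j(\mathbf x)\psi_j(\mathbf x),\qquad g_j(\mathbf x)=\frac{e^{s_j(\mathbf x)}}{\sum_{i=1}^n e^{s_i(\mathbf x)}},\tag{1}$$

where the *scores* $s_j$ and the *experts* $\psi_j$ are affine.

*Definition 1:* The class $\mathcal H_n(B)$ consists of the mixtures (1) with at most $n$ experts and $|\psi_j|\le B$ on $I^d$. The subclass with constant experts is $\mathcal Q_n(B)$. The scores are unrestricted.

All upper bounds are proved for $\mathcal Q_n(B)$ and all lower bounds for $\mathcal H_n(B)$, so every result holds for both classes.

Throughout, $r\ge1$ is an integer. The Sobolev class $W_\infty^r(L)$ is defined by $\sum_{|\alpha|\le r}\|f^{(\alpha)}\|_\infty\le L$. Let $\mathcal W^r$ be the set of functions on $[-1,1]$ whose weak derivatives of orders $0,\dots,r$ are bounded by one.

*Definition 2:* The *additive class* and the *Barron class* of order $r$ are

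$$\mathcal A_d^r=\Big\{\sum_{i=1}^d\phi_i(x_i)\ \Big|\ \phi_i\in\mathcal W^r\Big\},$$

$$\Gamma_d^r=\Big\{\int\cos(\boldsymbol\omega^T\mathbf x+\theta)\,\mu(d\boldsymbol\omega,d\theta)\ \Big|\ \mu\ge0,\ \int(1+\|\boldsymbol\omega\|_1)^r\,d\mu\le1\Big\}.$$

By [1], sigmoidal networks with $n$ units approximate $\Gamma_d^r$ within $2/\sqrt n$ in $L_2(\nu)$, for every $d$ and every probability measure $\nu$ on $I^d$. The absolute values of their output weights sum to at most two.

We wish to determine the quantities

$$\mathrm{dist}_p\{\mathcal F,\mathcal H\}=\sup_{f\in\mathcal F}\inf_{f_n\in\mathcal H}\|f-f_n\|_p,\qquad E_r(n,B)=\sup_{d,\nu}\ \sup_{f\in\Gamma_d^r}\ \inf_{f_n\in\mathcal H_n(B)}\|f-f_n\|_{L_2(\nu)} .$$

The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. They may depend on $r$ and $d$ in Section III-A, and only on $r$ in Section III-B. The same convention applies to the corresponding proofs.

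## III. Main Results

### A. Degree of Approximation in Fixed Dimension

We first show that the Sobolev rate does not require large experts.

*Proposition 1:* There is $B_0=B_0(r,d)$ such that
$$\mathrm{dist}_\infty\{W_\infty^r(L),\mathcal Q_n(B_0L)\}\le CLn^{-r/d}.$$

For $p=\infty$ this confirms the expectation in [25], provided the gating parameters may be large. For additive targets the size of the experts matters at every scale.

*Theorem 1:* There is $B_0=B_0(r,d)\ge2$ such that for all $n\ge2$, $B\ge B_0$ and $1\le p\le\infty$,

$$\mathrm{dist}_p\{\mathcal A_d^r,\mathcal H_n(B)\}\asymp\left(n\,\ell^{\,d-1}\right)^{-r/d},\qquad \ell=\min\{n,\log(nB)\}.\tag{2}$$

The lower bound also holds with $\Gamma_d^r$ in place of $\mathcal A_d^r$.

*Proof:* See Appendix.

The two extremes of (2) are as follows.

*Corollary 1:* Let $d\ge2$ and $B=B(n)\ge B_0$. If $B$ grows at most polynomially, the error on $\mathcal A_d^r$ is of exact order $(n\log^{d-1}n)^{-r/d}$. The error is $O(n^{-r})$ if and only if $\liminf n^{-1}\log B>0$.

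*Remark 1:* Cancellation between experts of size $B$ can produce about $\ell$ oscillations along a line. Further oscillations must come from the gate. The gate has a single partition to serve all coordinates, so resolving frequency $R$ requires about $(R/\ell)^d$ cells, each with about $\ell$ experts. This gives $n\asymp R^d/\ell^{d-1}$. The lower bound shows that no softmax gate improves on this count.

*Remark 2:* The class $\Gamma_d^r$ lies in a Sobolev ball. By Proposition 1 and Theorem 1, its error with polynomially bounded experts is $n^{-r/d}$ up to a logarithmic factor. Barron's condition then brings no improvement in the exponent.

### B. Dimension-Free Bounds

*Theorem 2:* Let $B\ge n\ge2$ and $\ell=\min\{\log B,\,n^{1/(2r)}\}$. Then

$$c\left(\frac1{\sqrt n}+\frac1{\ell^r\sqrt{\log n}}\right)\le E_r(n,B)\le\frac{C}{\ell^r\sqrt{\log(en/\ell^{2r})}} .\tag{3}$$

*Proof:* See Appendix.

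*Corollary 2:* Fix $0<\beta<1/(2r)$. With constants that may also depend on $\beta$, and for $B\ge n\ge2$,

$$E_r(n,B)\asymp\begin{cases}(\log B)^{-r}(\log n)^{-1/2},&\log B\le n^\beta,\\ n^{-1/2},&\log B\ge n^{1/(2r)}.\end{cases}$$

In particular, $B=n^a$ with fixed $a\ge1$ gives the order $(\log n)^{-r-1/2}$. The rate $O(n^{-1/2})$ requires $\log B$ to be at least of order $(n/\log n)^{1/(2r)}$.

The main part of the lower bound comes from an explicit function of only logarithmically many variables, under the uniform measure.

*Theorem 3:* For every $n\ge2$ and $B\ge1$ there are $d\le C\log n$ and $R\le C\log(nB)$ such that

$$f(\mathbf x)=\frac1{d(1+R)^r}\sum_{i=1}^d\cos(Rx_i)$$

belongs to $\Gamma_d^r$ and satisfies, for every $f_n\in\mathcal H_n(B)$,

$$\|f-f_n\|_2\ge\frac{c}{\log^r(nB)\sqrt{\log n}} .$$

*Proof:* See Appendix.

*Remark 3:* The upper bound in (3) uses only the expert values $0$ and $\pm B$. It holds for every average of ridge functions $\phi(\mathbf w^T\mathbf x)$ with $\phi\in\mathcal W^r$ and $\|\mathbf w\|_1=1$. For $r=1$ this includes, up to scaling, networks with a Lipschitz activation and bounded path norm.

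*Remark 4:* A normalized Gaussian network with a common covariance and coefficients bounded by $B$ belongs to $\mathcal Q_n(B)$. So does a softmax attention head with $n$ fixed keys and scalar values bounded by $B$, viewed as a function of the query. The lower bounds apply to both.

## IV. The Number of Experts Needed for Estimation

Additive regression functions can be estimated from $N$ noisy samples with mean squared error of order $N^{-2r/(2r+1)}$, using about $N^{1/(2r+1)}$ parameters [21]. A mixture with moderate experts needs far more, whatever the learning algorithm.

*Corollary 3:* Fix $r,d$ and $a>0$. Suppose an estimator $\hat f$ takes values in $\mathcal H_n(N^a)$, where $n=n(N)$, and
$$\sup_{f\in\mathcal A_d^r}\mathbb E\|f-\hat f\|_2^2=O(N^{-2r/(2r+1)}).$$
Then $n$ is at least of order $N^{d/(2r+1)}/\log^{d-1}N$.

*Proof.* The risk is at least the squared approximation error, so (2) gives $n\ell^{d-1}\ge cN^{d/(2r+1)}$. If $n\le N^d$, then $\ell=O(\log N)$ and the claim follows. Otherwise it is immediate. □

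When $d>2r+1$, such an estimator needs more experts than there are observations.

## V. Discussion

The size of the experts is a resource of the MEM, alongside their number. In a fixed dimension, doubling $\log B$ is worth as much on additive targets, up to constants, as multiplying $n$ by $2^{d-1}$, throughout the range $n\le B\le e^n$. The model matches the rates of neural networks on structured targets only when its experts are much too large to be read as local predictions.

Three limitations remain.

1. The two sides of (3) can differ, by a factor of at most $C\sqrt{\log n}$, when $\log B=n^{1/(2r)-o(1)}$.
2. For $B<n$, Theorem 3 still applies, but we do not claim that it is sharp.
3. The upper bounds use large gating parameters. We have not determined the exact orders when the gate is bounded as well.

## Appendix

## I. Proof of the Upper Bounds

### A. Preliminaries

We use three lemmas, proved in Part C.

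*Lemma 1:*

(a) $\mathcal Q_m(B)+\mathcal Q_{m'}(B')\subset\mathcal Q_{mm'}(B+B')$.

(b) Let $T=\sum_{k=1}^m\gamma_ke^{\alpha_k}$, where the $\alpha_k$ are affine and nonpositive on a set $K$, and $\sum|\gamma_k|\le G$. For every $B>0$ there is $F\in\mathcal Q_{m+1}(B)$ with $|T-F|\le G^2/B$ on $K$.

(c) Suppose finitely many hyperplanes divide $\mathbb R^d$ into closed full-dimensional cells $K_1,\dots,K_k$. Let $f$ be continuous on $I^d$, let $\epsilon>0$, and let $F_i\in\mathcal Q_m(B)$ satisfy $|f-F_i|\le\epsilon$ on $K_i\cap I^d$. Then $\|f-F\|_\infty\le2\epsilon$ for some $F\in\mathcal Q_{km}(B)$.

*Lemma 2:* Let $s\ge1$, $f\in W_\infty^s(L)$ and $\mathbf x_0\in I^d$. There is $F\in\mathcal Q_C(CL)$, with $C=C(s,d)$, such that $|f-F|\le CL\|\mathbf x-\mathbf x_0\|_\infty^s$ on $I^d$.

*Lemma 3:* Let $\phi\in\mathcal W^r$, let $J=[t_1-h,t_1]\subset[-1,1]$, and let $q\ge1$ and $s\ge r$ be integers. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the Taylor polynomial of degree $r-1$ at $t_1$. Consider sums
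$$T(t)=\sum_{k=0}^q\gamma_ke^{k(t-t_1)/h}.$$

(a) Some such $T$ satisfies $|\phi_1-T|\le C(h/q)^r$ on $J$ and $\sum|\gamma_k|\le h^rC^q$.

(b) Some such $T$ equals $\phi$ at both ends of $J$, satisfies $|\phi-T|\le C((h/q)^r+q^{-s})$ on $J$, and has $\sum|\gamma_k|\le C^q$.

Here $C=C(r,s)$.

### B. Proof of the Main Bounds

For bounded $n$ the zero function gives each bound, so we assume that $n$ is large.

**Proof of Proposition 1.** Divide $I^d$ into at most $n/C$ equal cubes of side $O(n^{-1/d})$. Apply Lemma 2 with $s=r$ in each cube, and then Lemma 1(c). □

**Proof of the upper bound in Theorem 1.** Let $0<c_0\le c_1\le1$, with $c_1$ to be chosen first, and put

$$q=\lfloor c_0\ell\rfloor,\qquad k=\lfloor(c_1n/q)^{1/d}\rfloor,\qquad h=2/k,\qquad\epsilon=(h/q)^r .$$

Then $q,k\ge1$ and $n^{-r}\le\epsilon\le C(n\ell^{d-1})^{-r/d}$. Divide $I^d$ into $k^d$ cubes of side $h$. It suffices to approximate $f\in\mathcal A_d^r$ within $C\epsilon$ on each cube using $C'q$ experts, where $C'=C'(r,d)$. We may then take $c_1=1/C'$ and apply Lemma 1(c).

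Suppose first that $q\ge\sqrt n$. Apply Lemma 3(b) to each coordinate, with $s=2r$. The error is at most $C\epsilon$, since $q^{-2r}\le n^{-r}$. Lemma 1(b) turns the resulting sum into a mixture, with additional error
$$C^{2q}/B\le C^{2q}ne^{-q/c_0}\le n^{-r}.$$
The last inequality holds for small $c_0$ because $n\le q^2$.

Now suppose that $q<\sqrt n$, so that $h\le Cn^{-1/(2d)}$. Split each component as in Lemma 3. By Lemma 2 with $s=2dr$, the sum of the Taylor polynomials is approximated on the cube within $Cn^{-r}$ by $C$ experts of bounded size. Choose $B_0$ so that this size is at most $B_0/2$.

To the remainders apply Lemma 3(a), and then Lemma 1(b) with the bound $B/2$. The second step adds an error of at most

$$\frac{2h^{2r}C^{2q}}B=2\epsilon\,\frac{h^rq^rC^{2q}}{B}\le C\epsilon,$$

because $q^rC^{2q}\le(nB)^{1/(2d)}$ for small $c_0$. Lemma 1(a) adds the two mixtures. □

**Proof of the upper bound in Theorem 2.** We combine the sampling argument of [1] with a multilevel allocation of samples, as in [8].

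Every $f\in\Gamma_d^r$ has the form $f(\mathbf x)=\mathbb E\,\phi(\mathbf w^T\mathbf x)$ with $\phi\in\mathcal W^r$ and $\|\mathbf w\|_1=1$. To see this, sample $(\boldsymbol\omega,\theta)$ from the normalization of $(1+\|\boldsymbol\omega\|_1)^r\mu$. By uniform approximation, we may assume that $(\phi,\mathbf w)$ takes finitely many values.

Let $q=2^a$ be the largest power of two not exceeding $c_0\ell$. Let $M=4^{rb}$, where $b\ge0$ is the largest integer for which

$$C_2\,4^MMq^{2r}\le n .\tag{4}$$

Here $C_2$ is an absolute constant fixed below, and $b$ exists if $c_0$ is small. Maximality gives $M\ge c\log(en/\ell^{2r})$. For large $n$ we also have $M\le\log n\le\ell\le q^2$. Put

$$\epsilon=q^{-r}M^{-1/2}=2^{-r(a+b)}\ge q^{-r-1}.$$

It suffices to achieve error $C\epsilon$.

Define approximations $T_j\phi$ by Lemma 3(b) with $s=r+1$. For $0\le j\le a$, use degree $2^j$ on $[-1,1]$. For $j=a+i$ with $1\le i\le b$, use degree $q$ on each of $2^i$ equal intervals. These functions are continuous, and $\|\phi-T_j\phi\|_\infty\le C2^{-jr}$. Put $T_{-1}=0$ and

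$$m_j=\lceil\epsilon^{-2}2^{-3j/2}\rceil\quad(j\le a),\qquad m_{a+i}=2^{-i}M\quad(1\le i\le b).$$

With independent copies of $(\phi,\mathbf w)$, form

$$\tilde f(\mathbf x)=\sum_{j=0}^{a+b}\frac1{m_j}\sum_{k=1}^{m_j}(T_j\phi_{jk}-T_{j-1}\phi_{jk})(\mathbf w_{jk}^T\mathbf x).$$

At every $\mathbf x$ the bias is at most $C\epsilon$, and the variance is at most

$$C\sum_j\frac{4^{-jr}}{m_j}\le C\epsilon^2\Big(\sum_{j\ge0}2^{-j/2}+\sum_{i\ge1}2^{-i}\Big).$$

Hence some realization satisfies $\|f-\tilde f\|_{L_2(\nu)}\le C\epsilon$.

The breakpoints of its ridge functions define hyperplanes that cut out at most $\prod_i2^{im_{a+i}}\le4^M$ cells. On the part of each cell in $I^d$, the function $\tilde f$ is a sum of exponentials with nonpositive affine exponents. Since $\epsilon^{-2}2^{-3j/2}\ge1$ for $j\le a$, their number is at most

$$4\sum_{j\le a}2^jm_j+4qM\le C_2\epsilon^{-2}-1,$$

which fixes $C_2$. The sum of the absolute coefficients is at most $(a+b+1)C^q\le C_3^q$, with $C_3=C_3(r)$. For small $c_0$,
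$$C_3^{2q}/B\le C_3^{2q}e^{-q/c_0}\le q^{-r-1}\le\epsilon.$$
Lemma 1(b), Lemma 1(c) and (4) now give $f_n\in\mathcal Q_n(B)$ with $\|\tilde f-f_n\|_\infty\le2\epsilon$. □

### C. Proof of Lemmas

**Proof of Lemma 1.** For (a), use the scores $s_i+s_j'$ and the experts $\psi_i+\psi_j'$.

For (b), take
$$F=\frac{T}{1+B^{-1}\sum_k|\gamma_k|e^{\alpha_k}}.$$
This is a mixture with expert values $0$ and $\pm B$. On $K$ we have $|T|\le G$, and the denominator lies in $[1,1+G/B]$.

For (c), write the hyperplanes as $\{l_t=0\}$, and let $L_i$ be the affine function equal to $\sum_t|l_t|$ on $K_i$. Then $L_i\le\sum_t|l_t|$, with equality exactly on $K_i$. Add $\beta L_i$ to every score of $F_i$ and pool all the experts. The result is a pointwise convex combination of the $F_i$. As $\beta\to\infty$, the weight of $F_i$ tends to zero uniformly on the compact set $\{\mathbf x\in I^d:|f-F_i|\ge3\epsilon/2\}$, which is disjoint from $K_i$. □

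**Proof of Lemma 2.** Let $Q=\sum_{|\alpha|<s}e^{\alpha^T\mathbf x}\ge1$, the sum being over multi-indices. Regard $fQ$ as a function of the variables $v_i=e^{x_i}\in[1/e,e]$. Its Taylor polynomial of degree $s-1$, at the point corresponding to $\mathbf x_0$, has the form $P=\sum_{|\alpha|<s}c_\alpha e^{\alpha^T\mathbf x}$ with $|c_\alpha|\le CL$. Take $F=P/Q$ and apply Taylor's estimate. □

**Proof of Lemma 3.** Use the variable $v=e^{(t-t_1)/h}\in[1/e,1]$. The derivatives of $\phi_1$ in $v$ up to order $r$ are bounded by $Ch^r$, and those of $\phi_0$ up to order $s$ by $C$. Jackson's theorem [6] gives polynomials in $v$ of degree $q$ with the stated errors. In (b), adding an affine function of $v$ matches the end values and at most doubles the error.

A polynomial of degree $q$ bounded by $A$ on $[1/e,1]$ is bounded by $C^qA$ on the unit circle, by Bernstein's growth lemma [6]. Cauchy's estimates then give the coefficient bounds. □

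## II. Proof of the Lower Bounds

### A. Preliminaries

The next two lemmas are proved in Part C. The first collects classical bounds on zeros; compare the use of coefficient size to count zeros in [3].

*Lemma 4:* Let $H(t)=\sum_{k=1}^m\psi_k(t)e^{\alpha_k(t)}$, where the $\psi_k$ and $\alpha_k$ are real and affine.

(a) Unless $H\equiv0$, it has at most $2m-1$ real zeros.

(b) If $|\psi_k|\le A$ and $\sum_ke^{\alpha_k}\le1$ on $[-1,1]$, then $|H|\le A$ on the complex unit disc.

(c) Suppose a function is analytic and bounded by $A$ on the unit disc, and has modulus at least $\gamma>0$ somewhere in $[-\frac12,\frac12]$. Then it has at most $5\log(A/\gamma)$ zeros in that interval.

The second replaces a soft gate by a random convex set. It uses the auxiliary variable of slice sampling [17].

*Lemma 5:* Let $g_1,\dots,g_n$ be as in (1). Draw $\mathbf Y\sim\lambda$, then an index $J$ with probabilities $g_j(\mathbf Y)$, and then $\tau$ uniformly from $(0,g_J(\mathbf Y))$. Put

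$$\Omega=(J,\tau),\qquad Q(\mathbf x)=\tau\sum_ie^{s_i(\mathbf x)-s_J(\mathbf x)},\qquad D=\{\mathbf x\in I^d:Q(\mathbf x)\le1\}.$$

Then $Q$ and $D$ are convex, $\mathbf Y$ is uniform on $D$ given $\Omega$, and $Q(\mathbf Y)$ is uniform on $(0,1)$. Moreover, $\mathbb E\log(1/\lambda(D))\le\log n$.

We also use two published results.

*Fact 1 (Marton [13]; see [4, Ch. 8]):* If a probability measure on $I^d$ has relative entropy $K$ with respect to $\lambda$, then it has a coupling $(\mathbf Y,\mathbf U)$ with $\lambda$ such that $\sum_i\mathbb P(Y_i\ne U_i)\le\sqrt{dK/2}$.

*Fact 2 (McCann [14, Sec. 2]):* Let $K_0,K_1\subset\mathbb R^k$ be convex bodies of volume at least $V$. Their uniform distributions have a coupling $(\mathbf W_0,\mathbf W_1)$ such that, for every $s\in[0,1]$, the vector $(1-s)\mathbf W_0+s\mathbf W_1$ has a density bounded by $1/V$.

### B. Proof of the Main Bounds

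**Proof of the lower bound in Theorem 1.** It suffices to treat $p=1$. For a large constant $C_1$, put

$$k=\lceil n/\ell\rceil,\qquad R=C_1\ell k^{1/d},\qquad S(\mathbf x)=\sum_{i=1}^d2^{-i}\cos(Rx_i).$$

Then $(1+R)^{-r}S\in\mathcal A_d^r\cap\Gamma_d^r$ and $R\asymp(n\ell^{d-1})^{1/d}$. We must show that $\|S-F\|_1\ge c$ for every $F\in\mathcal H_n(A)$, where $A=(1+R)^rB$. Lengths of segments are measured in the maximum norm.

*Step 1: The target varies on every segment.* There is $\gamma=\gamma(d)\in(0,1)$ such that the average of $|S-\kappa|$ over any segment of length $1/R$ is at least $10\gamma$, for every $\kappa\in\mathbb R$.

Indeed, on such a segment $S$ has the form $\sum_i2^{-i}\cos(\theta_i+tv_i)$, with $0\le t\le1$ and $\|\mathbf v\|_\infty=1$. Its component of frequency one is nonzero, because the first term with $|v_i|=1$ has larger amplitude than all later terms together. Thus it is not constant. Compactness in the phases, in $\mathbf v$ and in $\kappa\in[-1,1]$ gives the claim. Other values of $\kappa$ do no better, since $|S|\le1$.

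*Step 2: A partition by sampled experts.* We use the sampling idea of Clarkson and Shor [5]. Draw $k$ experts uniformly with replacement, and let $u$ be the maximum of their scores. Let $V(\mathbf x)$ be the number of indices $i$ with $s_i(\mathbf x)>u(\mathbf x)$. By symmetry, a further random score exceeds $u(\mathbf x)$ with probability at most $1/(k+1)$. We may therefore fix a sample with $\int V\,d\lambda\le\ell$.

The function $u$ is affine on each of at most $k$ convex polytopes that partition $I^d$ up to a null set. Those of measure at least $1/(2k)$ cover at least half of the cube. Each such polytope $D$ contains points $\mathbf z,\mathbf z'$ at distance at least $k^{-1/d}$. For $\mathbf y\in D$, consider the segment
$$\sigma_{\mathbf y}=\tfrac12\mathbf y+\tfrac12[\mathbf z,\mathbf z']\subset D.$$
For $h\ge0$ and $\mathbf w\in D$, a change of variables gives

$$\int_Dh\Big(\frac{\mathbf y+\mathbf w}2\Big)\lambda(d\mathbf y)\le2^d\int_Dh\,d\lambda .\tag{5}$$

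By (5) and Markov's inequality, there is a set of $\mathbf y$ of measure at least $1/4$ for which the values of $V$ at the ends of $\sigma_{\mathbf y}$ sum to at most $2^{d+3}\ell$. By (5) again, it suffices to bound from below the average of $|S-F|$ on each such segment $\sigma$.

*Step 3: The mixture oscillates slowly.* Say that $F$ *alternates $m$ times about $\kappa$* if, at $m+1$ successive points, it is alternately at least $\kappa+\gamma$ and at most $\kappa-\gamma$. We claim that $\sigma$ has a subsegment $\sigma'$, of at least one sixth of its length, on which $F$ alternates at most

$$C(\ell+\log C_1)\tag{6}$$

times about each $\kappa\in[-1,1]$. Here $C$ does not depend on $C_1$.

If $\ell=n$, this follows from Lemma 4(a). Otherwise $\ell=\log(nB)$, and $\log(nA)$ is bounded by (6). Put
$$Q=\sum_ie^{s_i-u}\ge1,\qquad\Lambda=4nA/\gamma.$$
Since $Q$ is convex on $\sigma$, the set $\{Q\le\Lambda\}$ is an interval, possibly empty. Either it or one of its complementary intervals occupies at least a third of $\sigma$.

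In the first case, parameterize the interval by $[-1,1]$ and apply Lemma 4(b) and 4(c) to $(F-\kappa)Q/\Lambda$. On the middle half there are at most $5\log((A+1)\Lambda/\gamma)$ alternations.

In the second case, retain only the experts whose scores exceed $u$ at an end of $\sigma$. There are at most $2^{d+3}\ell$ of them. All other scores are at most $u$ throughout $\sigma$, so their total gating weight is at most $n/\Lambda<1$ wherever $Q>\Lambda$. Removing those experts changes $F$ there by at most $2An/\Lambda=\gamma/2$. Lemma 4(a), applied to the remaining mixture, proves the claim.

*Step 4: Comparison.* Cut from $\sigma'$ as many pieces of length $1/R$ as possible. There are at least $C_1\ell/24$ of them, and they cover at least half of $\sigma'$. Let $\bar F$ be $F$ truncated to $[-1,1]$, so that $|S-F|\ge|S-\bar F|$.

If the range of $\bar F$ on a piece has length at least $3\gamma$, then $F$ alternates there about some $\kappa\in\gamma\mathbb Z\cap[-1,1]$. By (6), this occurs on fewer than half of the pieces when $C_1$ is large. On each remaining piece, Step 1 shows that $|S-\bar F|$ has average at least $7\gamma$. The average of $|S-F|$ on $\sigma$ is therefore at least $7\gamma/24$. □

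**Proof of Theorem 3.** The factor $2^d$ in (5) is now too costly. We use a much smaller displacement to separate the contributions of the coordinates, and only then restrict to a segment.

Let $\delta\in(0,\frac12)$ be a small absolute constant, fixed in Step 2. Put $d=\lceil\delta^{-2}\log n\rceil$. Let $R$ be the least multiple of $\pi$ exceeding $C_1\log(nB)$, and set
$$\eta=\pi/R,\qquad R'=R-\pi.$$
We take $C_1$ large enough that $\eta d\le\delta^2$. Let $S=\sum_{i\le d}\cos(Rx_i)$ and $A=d(1+R)^rB$. It suffices to show that no $F\in\mathcal H_n(A)$ satisfies

$$\|S-F\|_2^2\le\delta d .\tag{7}$$

Suppose that $F$ does. Apply Lemma 5 to its gate, and put $P=QF$. The constants $C$ in Steps 1 and 2 are absolute.

*Step 1: A small displacement.* Given $\Omega$, let $\mathbf Z$ be an independent copy of $\mathbf Y$, and let
$$\mathbf X=(1-\eta)\mathbf Y+\eta\mathbf Z\in D.$$
The conditional density of $\mathbf X$ is at most $(1-\eta)^{-d}\le1+2\delta^2$ times that of $\mathbf Y$. Hence

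$$\mathbb E\,h(\Omega,\mathbf X)\le(1+2\delta^2)\,\mathbb E\,h(\Omega,\mathbf Y)\qquad\text{for }h\ge0\text{ on }D.\tag{8}$$

Taking $h=1-Q$ gives $\mathbb E[Q(\mathbf Y)-Q(\mathbf X)]\le\delta^2$. Convexity gives $Q(\mathbf X)\le Q(\mathbf Y)+\eta$. Together these imply $\mathbb E|Q(\mathbf X)-Q(\mathbf Y)|\le3\delta^2$. Define

$$\Delta=P(\mathbf X)-Q(\mathbf Y)S(\mathbf X)=Q(\mathbf X)(F-S)(\mathbf X)+\big(Q(\mathbf X)-Q(\mathbf Y)\big)S(\mathbf X).$$

Under $\lambda$, the summands of $S$ are independent, centered and bounded by one, so $\|S\|_4^4\le3d^2$. Since $0\le Q\le1$ on $D$, it follows from (7), (8) and the Cauchy–Schwarz inequality that

$$\mathbb E\Delta^2\le4\delta d+2(3\delta^2)^{1/2}(6d^2)^{1/2}\le C\delta d .\tag{9}$$

*Step 2: Separating the coordinates.* Define vectors in $\mathbb R^{2d}$ by

$$\zeta(\mathbf z)=\sqrt2\,(\cos\pi z_i,\ \sin\pi z_i)_{i\le d},\qquad\xi(\mathbf y)=\sqrt2\,(\cos R'y_i,\ -\sin R'y_i)_{i\le d}.$$

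Both have the identity as their second-moment matrix under $\lambda$, and
$$S(\mathbf X)=\tfrac12\,\xi(\mathbf Y)^T\zeta(\mathbf Z).$$
Put $\rho=\sqrt{d\log(1/\lambda(D))/2}$. Lemma 5 and Jensen's inequality give $\mathbb E\rho\le\delta d$.

Condition on $\Omega$. Let $\Sigma=\mathbb E_{\mathbf Z}[\zeta(\mathbf Z)\zeta(\mathbf Z)^T]$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues below $1/4$, and let $k$ be the rank of $\Pi$.

By Fact 1, a uniform point of $D$ can be coupled with $\mathbf U\sim\lambda$ so that at most $\rho$ coordinates differ on average. Under this coupling, each of $\zeta$ and $\xi$ changes by at most $\sqrt{8\rho}$ in root mean square Euclidean norm. The triangle inequality for $\Pi\zeta$ gives $\sqrt k\le\frac12\sqrt k+\sqrt{8\rho}$. For $\Pi\xi$ it then gives

$$\mathbb E\big[\,|\Pi\xi(\mathbf Y)|^2\mid\Omega\,\big]\le\big(\sqrt k+\sqrt{8\rho}\big)^2\le72\rho .\tag{10}$$

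Let $\Sigma^+$ be the inverse of $\Sigma$ on $\ker\Pi$, extended by zero on the range of $\Pi$. Its norm is at most $4$. For $\mathbf y\in D$, define

$$H(\mathbf y)=2\Sigma^+\,\mathbb E_{\mathbf Z}\big[\zeta(\mathbf Z)\,P((1-\eta)\mathbf y+\eta\mathbf Z)\big].\tag{11}$$

Then
$$H(\mathbf Y)=Q(\mathbf Y)(I-\Pi)\xi(\mathbf Y)+2\Sigma^+\mathbb E_{\mathbf Z}[\zeta(\mathbf Z)\Delta].$$
Since $\Sigma^+\Sigma\Sigma^+=\Sigma^+$, the Cauchy–Schwarz inequality bounds the squared norm of the last term by $16\,\mathbb E_{\mathbf Z}\Delta^2$. Averaging over $\Omega$ and using (9) and (10), we obtain

$$\mathbb E\,|H(\mathbf Y)-Q(\mathbf Y)\xi(\mathbf Y)|^2\le C\delta d .\tag{12}$$

Let $H_i$ be the cosine component of $H$ for coordinate $i$. Call $\mathbf y\in D$ *bad for $i$* if

$$Q(\mathbf y)<\delta^{1/3}\qquad\text{or}\qquad\big|H_i(\mathbf y)/Q(\mathbf y)-\sqrt2\cos R'y_i\big|>\tfrac12 .$$

Let $b_i$ be the conditional probability, given $\Omega$, that $\mathbf Y$ is bad for $i$. Let $v_i$ be the total variation distance between the conditional law of $Y_i$ and the uniform law on $[-1,1]$.

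Since $Q(\mathbf Y)$ is uniform, (12) and Markov's inequality give $\sum_i\mathbb Eb_i\le C\delta^{1/3}d$. Fact 1 gives $\sum_i\mathbb Ev_i\le\delta d$. We can thus fix an absolute $\delta$ for which some $\Omega$ and some $i$ satisfy
$$\lambda(D)>0,\qquad b_i+v_i\le10^{-3}.$$
Fix this $\Omega$ and this $i$.

*Step 3: A segment with few bad points.* This step is in the spirit of the localization method of [11]. Write $|\cdot|$ for volume in the appropriate dimension. The density of $Y_i$ at $t$ is $|D_t|/|D|$, where $D_t=D\cap\{y_i=t\}$.

Each of $[-1,-\frac12]$ and $[\frac12,1]$ has probability at least $1/8$. Hence there are $t_0\le-\frac12$ and $t_1\ge\frac12$ whose slices have volume at least $|D|/4$. Fact 2 gives a random affine map $t\mapsto\mathbf y(t)\in D_t$ on $[t_0,t_1]$, such that $\mathbf y(t)$ has density at most $4/|D|$ on $D_t$.

By Fubini's theorem, the expected length of the set of $t$ with $\mathbf y(t)$ bad is at most $4b_i$. Fix a segment for which this length is at most $0.004$.

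*Step 4: Counting zeros.* The set where $\sqrt2\,|\cos R't|\ge1$ consists of intervals of length $\pi/(2R')$, on which the cosine alternates in sign. At least $R'/(2\pi)-2$ of them lie in $[-\frac14,\frac14]$. At most $0.008R'/\pi$ of these contain only bad points.

At any point of these intervals that is not bad, $H_i(\mathbf y(t))$ has the sign of the cosine and modulus at least $\delta^{1/3}/2$. Counting consecutive pairs of intervals, we find at least $R'/7-3$ zeros of $H_i(\mathbf y(t))$ in $[-\frac14,\frac14]$.

On the other hand, for every $\mathbf z\in D$ the segment $(1-\eta)\mathbf y(t)+\eta\mathbf z$, $|t|\le\frac12$, lies in $D$, where $Q\le1$. By Lemma 4(b), the restriction of $P$ to it extends to the complex disc $|t|\le\frac12$ with modulus at most $A$. By (11), $H_i(\mathbf y(t))$ is analytic on that disc and bounded by $8\sqrt{2d}\,A$. Lemma 4(c), rescaled, gives

$$R'/7-3\le5\log\big(16\sqrt{2d}\,A\,\delta^{-1/3}\big)\le C(r)\big(\log(nB)+\log C_1\big).$$

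Since $R'\ge C_1\log(nB)-\pi$, this is false for large $C_1=C_1(r)$. □

**Proof of the lower bound in Theorem 2.** In view of Theorem 3 and $B\ge n$, it remains to show that $E_r(n,B)\ge c/\sqrt n$. We use an argument of Cramér–Rao type.

Let $d=4n$, and let $\nu$ be the product measure with marginal density proportional to $(1-t^2)^2$. Put $u(t)=4t/(1-t^2)$, which is centered and square integrable for this density.

A mixture depends on $\mathbf x$ through at most $2n$ linear forms. Let $\Pi$ be the orthogonal projection onto their common kernel, so that $\operatorname{Tr}\Pi\ge d/2$, and put

$$\chi=\sum_{i,j}\Pi_{ij}\big(u(x_i)x_j-\mathbf 1_{\{i=j\}}\big).$$

Terms belonging to different unordered pairs $\{i,j\}$ are orthogonal, so $\mathbb E\chi^2\le C\sum\Pi_{ij}^2\le Cd$. Integration by parts gives
$$\mathbb E[G\chi]=\mathbb E[\nabla G^T\Pi\mathbf x]$$
for every smooth $G$. This vanishes for $G=f_n$. For $f=2^{-r}d^{-1}\sum_i\cos x_i\in\Gamma_d^r$, its absolute value is
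$$2^{-r}d^{-1}\operatorname{Tr}\Pi\ \mathbb E[x_1\sin x_1]\ge c.$$
The Cauchy–Schwarz inequality yields $\|f-f_n\|_{L_2(\nu)}\ge c/\sqrt d$. □

### C. Proof of Lemmas

**Proof of Lemma 4.** Part (a) follows by induction from Rolle's theorem: divide by one exponential and differentiate twice [20, Part V].

For (b), if $|z|\le1$, then $|a+bz|\le|a|+|b|=\max_{[-1,1]}|a+bt|$, and $|e^{\alpha_k(z)}|=e^{\alpha_k(\operatorname{Re}z)}$.

For (c), suppose the modulus is at least $\gamma$ at $t_0$, and let $t_1,\dots,t_m$ be zeros in $[-\frac12,\frac12]$. Divide by the corresponding Blaschke product and apply the maximum principle. This gives

$$\gamma\le A\prod_{k=1}^m\Big|\frac{t_0-t_k}{1-t_0t_k}\Big|\le A(4/5)^m.\qquad\square$$

**Proof of Lemma 5.** The function $Q=\tau/g_J$ is a positive sum of exponentials of affine functions. Hence $Q$ and $D$ are convex. By the definition of $\tau$, the variable $Q(\mathbf Y)$ is uniform on $(0,1)$.

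The joint density of $(\mathbf Y,J,\tau)$, with respect to the product of $\lambda$, counting measure and Lebesgue measure, is the indicator of $\{0<\tau\le g_j(\mathbf y)\}$. Thus $\mathbf Y$ is conditionally uniform on $D$, and $\Omega$ has density $\lambda(D)$ on $\{1,\dots,n\}\times(0,1)$. Consequently $\mathbb E[1/\lambda(D)]\le n$, and Jensen's inequality completes the proof. □
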